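# COLUMN INSERTION WITH PREPROCESSING FOR THE CONSECUTIVE ONES MATRIX AUGMENTATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that permute the columns of an $m\times n$ matrix so as to shorten its rows. They select the columns one by one, by adaptive priorities, and insert each irrevocably. A preprocessor of unlimited power may first send them $b$ bits. We prove that every such algorithm, even a randomized one, has worst-case ratio $\Omega((n/(b+1))^\delta)$ for a small absolute constant $\delta>0$. A bounded ratio therefore requires $\Omega(n)$ bits. For $1\le b\le n$, ratio $O((n/b)\log^3(mn))$ is attainable. For deterministic algorithms without a preprocessor, on matrices with at most $d$ ones per row and column ($d\ge3$ fixed), the best ratio is $\Theta(n/\log n)$.

**Key words.** consecutive ones property, sparse matrices, linear arrangement, priority algorithms, advice complexity, lower bounds

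A sparse matrix can be stored by keeping the part of each row between its first and last nonzero entries. The space needed depends on the order of the columns. Finding the best order is the CONSECUTIVE ONES MATRIX AUGMENTATION problem, which is NP-hard (cf. [3]).

Veldhorst [15] proved that an algorithm which inserts the columns on-line cannot have a bounded approximation ratio. He extended this to two ways of preprocessing the input. He also noted that it cannot be extended to all preprocessors, since a preprocessor might solve the problem itself. His argument relies on one harmful column arriving last, so it does not apply to an algorithm that may ask for that column early.

In this paper we examine how far the negative result does extend. We let the algorithm choose its next column by an arbitrary, changing priority rule. We allow any preprocessor, and count only the number $b$ of bits that it passes on. The results are as follows.

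(i) Every such algorithm, deterministic or randomized, has ratio $\Omega((n/(b+1))^\delta)$ on some matrix with $n$ columns, at most $2n$ rows and two ones per row. Here $\delta>0$ is a very small constant. For $1\le b\le n$, ratio $O((n/b)\log^3(mn))$ is attainable on all $m\times n$ matrices.

(ii) Consider deterministic algorithms, and matrices with at most $d$ ones in each row and column, for fixed $d\ge3$. Without a preprocessor the best ratio is $\Theta(n/\log n)$. If $1\le b\le n$ bits may guide the insertions but not the selection, the best ratio is $n/b$ up to a logarithmic factor.

Section 1 contains the definitions and a review of earlier work. In § 2 we give the algorithms. The main theorem, the lower bound in (i), is proved in § 3. The lower bounds in (ii) follow in § 4.

## 1. Column insertion with preprocessing.

### 1.1. Definitions.

Logarithms are to base 2. We regard a row of a $\{0,1\}$-matrix as the set of columns in which it has a one.

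DEFINITION 1.1. Let $A$ be a nonzero $m\times n$ $\{0,1\}$-matrix, $n\ge2$. An *arrangement* is a linear order of its columns. The *span* of a nonzero row is the number of positions from its first one to its last one, inclusive. The sum of the spans is the *store* of the arrangement, and its least possible value is $optstore(A)$. The *ratio* of an arrangement is its store divided by $optstore(A)$. We call $A$ *$d$-sparse* if no row or column has more than $d$ ones.

No arrangement has ratio above $n$.

We identify a graph with the matrix that has a column for each vertex and a row for each edge. The *length* of an edge is the distance between the positions of its endpoints. The *length* of an arrangement is the sum of its edge lengths. Equivalently, it is the sum, over the *gaps* between consecutive vertices, of the number of edges crossing the gap. The store lies between the length and twice the length. Hence our lower bounds also hold for MINIMUM LINEAR ARRANGEMENT.

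DEFINITION 1.2. A *priority insertion algorithm* is told $m$ and $n$ and starts with an empty list. In each step it chooses a linear order of $\{0,1\}^m$, which may depend on the columns received so far. Among the columns of $A$ not yet received, it receives the first in this order. It inserts that column anywhere in the list. The list after $n$ steps is its output.

DEFINITION 1.3. An *algorithm with a $b$-bit preprocessor* is a family of priority insertion algorithms $X_w$, $w\in\{0,1\}^b$. Its output on $A$ is the best of the arrangements $X_w(A)$; we think of $w$ as the message sent by the preprocessor. The preprocessor is *passive* if all $X_w$ use the same rule for choosing their orders. A *randomized* algorithm is a probability distribution on such families.

There is no restriction on running time, and the preprocessor may see the random choices. With $b=\lceil\log n!\rceil$ it can dictate an optimal arrangement.

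The graphs in our lower bounds are simple and all their components have at least three vertices. Their matrices are thus *clean* in the sense of [15]; in particular, rows are distinct and columns are distinct. If the columns are listed lexicographically, every on-line column insertion algorithm acts as a priority insertion algorithm. So does the algorithm BESTFITDECR of [15], with ties in its sorting broken lexicographically. The mixers and the connected-order preprocessor of [15, § 4] are extensions of a different kind, and we do not treat them.

### 1.2. Earlier work.

MINIMUM LINEAR ARRANGEMENT can be approximated within $O(\sqrt{\log n})$ in polynomial time [10]. Constant ratios are hard under the Small-Set Expansion Hypothesis [14]. Our lower bounds concern a restricted class of algorithms, but they are polynomial and unconditional. We know of no earlier lower bound for adaptive priority algorithms for either problem.

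Priority algorithms were introduced in [5], applied to graph problems in [7], and randomized in [1]. Advice was added in [4] and, for adaptive priorities, by Boyar, Larsen and Pankratov [6]. Definition 1.3 corresponds to their unrestricted model, and passive preprocessors to their advice-free priority functions. Their approximation lower bounds concern other problems and assume that priorities ignore names not yet seen. We make no such assumption.

Several of our tools are known. Advice bounds from many independent small games occur in [4], [6] and [12]. Repeated substitution of a graph for an edge was used for on-line lower bounds in [9]. Section 2 uses ball growing (cf. [2]), the sampling argument of [11], and the removal of random bits in [13]. The tree-growing adversary of § 4 is related to that of Ilcinkas, Nisse and Soguet [8], who obtained ratio $\Theta(n/\log n)$ for monotone searching of an unknown graph. We prove what we need from these sources.

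## 2. Three approximation algorithms.

Throughout this section $z=optstore(A)$. Observe that $A$ has at most $z$ nonzero rows.

In an arrangement of a graph, an edge *covers* the vertices between its endpoints, inclusive.

LEMMA 2.1. *Let a rooted forest have $q$ roots, depth at most an integer $R$, and at most $\Delta\ge1$ children per vertex. Let $0<k\le R$. In any arrangement, at most $2q(R+1)(2e\Delta R/k)^k$ vertices are covered by $k$ or fewer edges.*

*Proof.* Let $v$ be such a vertex and $u_0$ its root. Given $u_i$, let $P_i$ be the path from $u_i$ to its leftmost descendant if $v$ is left of $u_i$, and to its rightmost descendant otherwise. A vertex counts as its own descendant. If $v\in P_i$, stop. Otherwise some edge of $P_i$ covers $v$. In that case let $u_{i+1}$ be the first vertex outside $P_i$ on the path from $u_i$ to $v$.

The paths $P_i$ are disjoint, so we stop at some $i\le k$. The vertex $v$ is determined by $u_0$, the depths of $u_1,\dots,u_i$, their ranks among their siblings, the $i+1$ directions, and the depth of $v$. This leaves at most $2q(R+1)\sum_{i\le k}\binom Ri(2\Delta)^i$ possibilities. Finally, $\sum_{i\le k}\binom Ri\le(eR/k)^k$. □

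ALGORITHM 1. Append every column at the right end, working in rounds. A round starts with a layer $L_0$ consisting of any one remaining column. Layer $L_{i+1}$ consists of the remaining columns that share a row with a column of $L_i$. Put
$$N_i=|L_0|+\dots+|L_i|,\qquad x_i=\frac{\log N_i}{\log n}.$$
The round ends after the first layer $L_r$, possibly empty, with $|L_r|\le4x_r^2N_r$.

This is a priority insertion algorithm. It prefers vectors that would belong to the current layer, and then vectors that would belong to the next. Receipt of a column outside the current layer shows that this layer is complete. If the round is then over, that column starts the next round.

THEOREM 2.2. *For fixed $d$, Algorithm 1 has ratio $O(n/\log n)$ on $d$-sparse matrices.*

*Proof.* A column shares rows with at most $\Delta=d^2$ others. A round ends at the latest when $N_i\ge\sqrt n$, so it has at most $(\Delta+1)\sqrt n$ columns. A row that meets several rounds meets the last layer of the first of them. The store is therefore at most
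$$(\Delta+1)\sqrt n\,z+dn\sum_{\text{rounds}}|L_r|.$$
Let $h(v)$ be the number of rows whose span includes column $v$ in a fixed optimal arrangement. Then $\sum_vh(v)=z$. It suffices to show that the sum of $h$ over each round is $\Omega(|L_r|\log n)$.

Fix a round with $L_r\ne\emptyset$, and put $N=N_r$, $x=x_r$, $a=\log N$. Since $|L_r|\log n\le4axN$, we need the average of $h$ over the round to be $\Omega(ax)$. We have $h\ge1$ on this round, so we may assume that $ax$ exceeds a large constant. Then $N$ is large and $1/x\le a$.

Let $p$ be the first index with $N_p\ge\sqrt N$. For $p<i<r$ we have $x_i\ge x/2$, whence $N_i\ge(1+x^2)N_{i-1}\ge2^{x^2}N_{i-1}$. Thus $r-p\le1+a/(2x^2)$, and so
$$r-p\le R:=\lfloor a/x^2\rfloor\le a^3.$$
Join each column of $L_{p+1},\dots,L_r$ to a column of the preceding layer with which it shares a row. This gives a forest with at most $(\Delta+1)\sqrt N$ roots. It omits fewer than $\sqrt N$ columns of the round.

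Choose $\eta\in(0,\frac12]$, depending only on $d$, such that $\eta y\log(2e\Delta/(\eta y^3))\le\frac14$ for all $0<y\le1$. Apply Lemma 2.1 to the optimal arrangement with $k=\eta ax$. Only $O(N^{3/4}\log^3N)$ vertices are covered by at most $k$ edges, so at least $N/2$ are covered by more. Every edge of the forest lies in a row, and a row contains fewer than $d$ of them. Hence these $N/2$ columns have $h(v)\ge\eta ax/d$. □

PROPOSITION 2.3. *For fixed $d$ and $1\le b\le n$, some algorithm with a passive $b$-bit preprocessor has ratio $O((n/b)\log n)$ on $d$-sparse matrices.*

*Proof.* We may assume that $b$ exceeds a large multiple of $\log n$. Always prefer vectors that share a row with a received column. The connected components of $A$ then arrive one after another. Each column, except the first of its component, is given a parent: an earlier column with which it shares a row.

Let $q\ge1$ be an integer and $\ell=\lceil z/q\rceil$. Cut an optimal arrangement into blocks after every $\ell$th position, starting at a random offset. A row of span $\sigma$ is cut with probability at most $\sigma/\ell$. So for some offset at most $q$ rows are cut.

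The message gives the arrival time and block of every column in a cut row, and of the first column of every component containing a cut row. Every other column of these components lies in the block of its parent. The algorithm keeps the columns of these components sorted by block. Each remaining component has at most $\ell$ columns and is kept consecutive, to the right of the sorted part.

No span exceeds its value in the optimal arrangement by more than $2\ell$. There are at most $\min(z,dn)$ nonzero rows, so the ratio is at most $3+2dn/q$. The message has $O(q\log n)$ bits, which permits $q=\Theta(b/\log n)$. □

For arbitrary matrices we let the message guide the selection.

ALGORITHM 2. Each row is given a *level*, a nonnegative integer or $\infty$. The *key* of a vector is the least level of a row that it shares with a received column, or $\infty$ if there is no such row. Always take a column of least key and append it at the right end.

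An *$i$-cluster* is a connected component of the hypergraph formed on the columns by the rows of level at most $i$. A remaining column has key at most $i$ only if its $i$-cluster is partly received. Every partly received $i$-cluster contains such a column. By induction at most one $i$-cluster is partly received at any time, so each $i$-cluster is consecutive in the output.

THEOREM 2.4. *For $1\le b\le n$, some deterministic algorithm with a $b$-bit preprocessor has ratio $O((n/b)\log^3(mn))$ on all $m\times n$ matrices.*

*Proof.* We may assume that $b$ exceeds a large multiple of $\log(mn)$. Let $L=\lceil\log n\rceil$, and let $q$ be an integer with $1\le q\le n$. We first choose the levels for Algorithm 2 at random.

Fix an optimal arrangement, and choose $\theta$ uniformly from $\{0,\dots,2^L-1\}$. For $0\le i<L$, an *$i$-block* consists of the columns whose positions $y$ have a given value of $\lfloor(y+\theta)/2^i\rfloor$. The expected number of rows meeting several $i$-blocks is at most $z/2^i$.

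Give each row $e$ an independent uniform number $U_e\in[0,1]$, and put $p_i=\min(1,q2^i/(Lz))$. The level of $e$ is the least $i<L$ such that $U_e\le p_i$ and $e$ lies in one $i$-block. Its *default level* is the least $i<L$ with $U_e\le p_i$. Either is $\infty$ if no such $i$ exists. Call $e$ an *exception* if the two differ. The expected number of exceptions is at most $\sum_ip_iz/2^i\le q$.

Let $u_i$ be the number of rows that meet several $i$-clusters. Fix $\theta$ and scan the rows that lie in one $i$-block. Call such a row *useful* if it meets several components formed by the previously scanned rows with $U_e\le p_i$. With probability $p_i$ a useful row itself has $U_e\le p_i$ and lowers the number of components. So the expected number of useful rows is at most $n/p_i$. Every scanned row counted in $u_i$ is useful, and none is counted if $p_i=1$. Therefore
$$\mathbf E\,u_i\le\frac z{2^i}\Big(1+\frac{nL}q\Big).$$
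An $i$-cluster has at most $2^i$ columns. Hence the store is at most $z+\sum_{i<L}2^{i+1}u_i$, which has expectation $O(znL^2/q)$.

Call $U$ *good for $A$* if some $\theta$ gives at most $3q$ exceptions and a store of at most three times this expectation. By Markov's inequality, $U$ is good with probability at least $\frac13$. Since $2^{mn}(2/3)^{2mn}<1$, some fixed list of $2mn$ vectors $U$ contains a good one for every $A$.

The preprocessor sends an index into this list, the number $z$, and the exceptions with their levels. This takes $O(q\log(mn))$ bits and determines all levels. Take $q=\Theta(b/\log(mn))$. □

## 3. A lower bound for every preprocessor.

THEOREM 3.1. *There are constants $c,\delta>0$ with the following property. Let $n\ge3$ and $b\ge0$. For every randomized algorithm with a $b$-bit preprocessor there is a clean matrix, with $n$ columns, at most $2n$ rows and two ones per row, on which the ratio is at least*
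$$c\Big(\frac n{b+1}\Big)^\delta$$
*with probability at least $0.99$.*

We first construct a graph of constant size whose smallest cut is missed by every insertion strategy with some fixed probability. We then substitute such graphs for each other's edges, so that the losses multiply. The algorithm may work on all levels of the construction at once. Lemma 3.5 will show that this does not help it.

DEFINITION 3.1. Fix 297 named edges, each with two named ends. Assign nine ends to a vertex $s$ and nine to a vertex $t$, using 18 different edges. A *candidate* is a set of nine of the other 576 ends. A *gadget* is a partition of these 576 ends into 64 candidates, its *inner vertices*, such that the resulting 9-regular multigraph satisfies three conditions:

(i) it has no loops;

(ii) some partition of its vertices into two *sides* separates $s$ from $t$ and is crossed by exactly three edges;

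(iii) every other partition into two nonempty sets is crossed by at least four edges.

A gadget is *sorted* in an arrangement if all inner vertices of one side precede all inner vertices of the other.

Consider the following game. A gadget is hidden. The player asks about every candidate once, in an adaptive order, and learns whether it is an inner vertex. If it is, the player must at once insert it in a list. The player wins if the gadget is sorted in the final list.

LEMMA 3.2. *For every deterministic player there is a gadget on which that player loses.*

*Proof.* Call an edge *seen* if it has an end in $s$, in $t$, or in a candidate already accepted. Call a candidate *admissible* if it is disjoint from those accepted and its ends lie on nine different edges, at most one of which is seen. An inadmissible candidate never becomes admissible.

Answer yes exactly for admissible candidates until three have been accepted. This happens eventually, because until then at most 36 edges are seen and an admissible candidate remains. Let $v_1,v_2,v_3$ be the three, in the order of the player's list. Put $s,v_1,v_3$ on one side and $t,v_2$ on the other. Any gadget with these sides defeats the player, so it remains to construct one consistent with the answers.

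At most three edges have both ends among these five vertices. Suppose $k$ of them join different sides. Each of the five vertices has at least six further edges, which we call *loose*.

Add 30 new vertices to the first side and 31 to the second. On each side, join the new vertices in a cycle with every edge taken four times. Each new vertex now lacks one edge. Attach every loose edge to a separate new vertex on its own side. Add $3-k$ edges between unused new vertices of different sides. These two steps use at most $27+3$ new vertices on either side.

Each side must have degree sum $33\cdot9$, and exactly three edges leave it. Thus an even number of its new vertices still lack an edge, and we join these in pairs. The result is loopless and 9-regular on 66 vertices. It has 297 edges, so the added edges can be given exactly the names of the unseen ones.

A partition crossed by at most three edges cannot split either cycle. Nor can it separate one of the five old vertices from the cycle on its side. Hence we have a gadget. Each new vertex is admissible now, so it was always admissible and has not been rejected. □

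Let $\varepsilon$ be the reciprocal of the number of gadgets. Against a uniformly random gadget, no player wins with probability above $1-\varepsilon$. Fix an integer $M\ge200$ so large that, with $Q=297M$,
$$M(1-\varepsilon)^{M-1}\le\frac1{2Q^2}.\tag{1}$$
The constants implied in this section may depend on $M$.

DEFINITION 3.2. A *0-cell* is a path of two edges, whose endpoints are its *terminals* $s$ and $t$. To form a *$j$-cell*, take $M$ gadgets, identify their vertices $s$, and identify their vertices $t$. These two vertices are the terminals. Then replace each of the $Q$ edges by a $(j-1)$-cell, with terminal $s$ at its first end and $t$ at its second. These cells are the *children*. They need not be isomorphic.

A $j$-cell is a simple graph with $2Q^j$ edges and
$$N_j=2+Q^j+64M\,\frac{Q^j-1}{Q-1}\le3Q^j$$
vertices.

LEMMA 3.3. *Every $j$-cell has an arrangement of length $O((3MQ)^j)$.*

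*Proof.* Put $\kappa=3M$. We divide the vertices of every cell into two *halves*, one for each terminal. In a 0-cell the middle vertex goes with $s$. In a higher cell each gadget vertex goes with the terminal on its side, and each half of a child goes with its own terminal. Exactly $\kappa$ children are split. Thus $\kappa^i$ edges join the halves of an $i$-cell.

Consider the $i$-cells within the given $j$-cell. For a terminal $v$ of any of them, let $d_i(v)$ be the number of $i$-cells with terminal $v$. Let $K_i(v)$ be the union of their halves containing $v$. For each $i$ the sets $K_i(v)$ partition the vertices, and the partition for $i-1$ refines that for $i$. Choose an arrangement in which all these sets are intervals.

We have $|K_i(v)|\le3Q^id_i(v)$. For $i\ge1$, an edge inside $K_i(v)$ but inside no set $K_{i-1}(u)$ joins the halves of a child of an $i$-cell with terminal $v$. There are at most $Q\kappa^id_i(v)$ such edges. For $i=0$ the same expression bounds the number of all edges inside $K_0(v)$. The length is therefore at most
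$$3(Q\kappa)^j+3Q\sum_{i=0}^j(Q\kappa)^iS_i,\qquad S_i=\sum_vd_i(v)^2.\tag{2}$$
Here $S_j=2$ and $S_{i-1}=81M^2S_i+81\cdot64\,MQ^{j-i}$. Since $M\ge200$, induction gives $S_i\le2(100M^2)^{j-i}$. As $Q\kappa=891M^2$, expression (2) is $O((Q\kappa)^j)$. □

DEFINITION 3.3. Fix an arrangement. Every 0-cell is *costly*. A higher cell is *costly* if at least two of its $M$ gadgets are not sorted and at most one of its children is not costly.

LEMMA 3.4. *Let $\gamma=3M+1$. The edges of a costly $j$-cell have total length at least $\gamma^{j-1}(Q-1)^{2j}/(4Q^j)$.*

*Proof.* We establish two claims by induction on $i$.

*Claim* 1. A gap between the terminals of a costly $i$-cell is crossed by at least $\gamma^i$ of its edges.

This is clear for $i=0$. For $i>0$, the gap is crossed by at least three edges of each of the $M$ gadgets, and by at least four if the gadget is not sorted. So it separates the terminals of at least $3M+2$ children. At least $\gamma$ of these are costly, and the claim follows.

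Let the *core* of a 0-cell consist of its middle vertex. Let the core of a higher costly cell be the union of the cores of its costly children. The core of a costly $i$-cell has between $(Q-1)^i$ and $Q^i$ vertices. Put $a_i=\gamma^{i-1}/Q^i$, which decreases with $i$.

*Claim* 2. If a gap separates $y$ core vertices of a costly $i$-cell from its terminal $s$, then it is crossed by at least $a_iy$ edges of the cell.

Again the case $i=0$ is clear. If the gap separates the terminals of a costly child, Claim 1 gives at least $\gamma^{i-1}\ge a_iy$ edges. Otherwise all vertices of the $M$ gadgets lie on the same side of the gap as $s$, because a gadget stays connected when one edge is deleted. Induction, applied to the costly children, then gives at least $a_{i-1}y\ge a_iy$ edges.

Now sum Claim 2 for $i=j$ over all gaps. The values $y$ add up to the sum of the distances from $s$ to the core vertices. For a core of $k$ vertices this is at least $k^2/4$. □

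Let $G$ be the disjoint union of $r$ $j$-cells and a fixed path. At every *site* where the construction calls for a gadget, on every level, choose one uniformly and independently. Number the rows of $G$ by their place in the construction, using the names of the gadget edges. This numbering does not depend on the gadgets chosen.

LEMMA 3.5. *Let $X$ be a deterministic priority insertion algorithm and $S$ a set of sites. The probability that the gadgets at all sites of $S$ are sorted in $X(G)$ is at most $(1-\varepsilon)^{|S|}$.*

*Proof.* By induction, the set of rows of a cell incident with a given terminal does not depend on the gadgets. Hence each candidate at each site determines a fixed vector. This vector is the column of the candidate if the candidate is an inner vertex. All other columns of $G$ are fixed.

We simulate $X$ by playing the game at all sites. For one step of $X$, go through the unasked candidates and the unreceived fixed columns, in the order that $X$ gives to their vectors. Ask about each candidate met, and stop at the first positive answer or fixed column. This is the column that $X$ receives. If it is an inner vertex, its insertion by $X$ determines its insertion in the list at its site. When $X$ has finished, ask all remaining questions.

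Each question concerns one site and is determined by the earlier answers. Given any history, the gadgets are therefore independent, and each is uniform among those consistent with the answers at its own site.

For a site $g$, let $V_g$ be the greatest probability with which a player of that single game can win from its current position. Initially $V_g\le1-\varepsilon$. A question at $g$, together with the ensuing insertion if there is one, is a legal move in that game. So it does not increase $V_g$ in conditional expectation. It leaves the values at other sites unchanged. Thus $\prod_{g\in S}V_g$ is a supermartingale. Its final value is 1 if all gadgets of $S$ are sorted, and 0 otherwise. □

*Proof of Theorem* 3.1. If $n<6(b+1)$, a path will do, provided $c$ is small. Otherwise let $j$ be the largest integer with $6(b+1)Q^j\le n$, and put
$$r=\lfloor(n-3)/N_j\rfloor\ge b+1.$$
Take $G$ as above, with the path on the remaining $n-rN_j$ vertices. The path has at least 3 and fewer than $N_j+3$ vertices. The matrix is clean and has at most $2n$ rows. By Lemma 3.3,
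$$optstore(G)=O(r(3MQ)^j).\tag{3}$$

We define certain sets of sites to be the *witnesses* of a cell. A 0-cell has none. A witness of a higher cell is either a set of $M-1$ of its own $M$ sites, or a union of witnesses of two different children. If a cell is not costly, then all gadgets in one of its witnesses are sorted.

Let $\varphi_i$ be the sum of $(1-\varepsilon)^{|S|}$ over the witnesses $S$ of an $i$-cell. Different children have disjoint sets of sites, so
$$\varphi_0=0,\qquad\varphi_i\le M(1-\varepsilon)^{M-1}+\binom Q2\varphi_{i-1}^2.$$
By (1), $\varphi_i\le Q^{-2}$ for all $i$.

Fix the random choices of the algorithm and a message $w$. Apply Lemma 3.5 to all unions of witnesses of $\lceil r/2\rceil$ different $j$-cells. The probability that at least half of the $j$-cells are not costly in $X_w(G)$ is at most
$$2^r\varphi_j^{\lceil r/2\rceil}\le(2/Q)^r.$$
The probability that this happens for some $w$ is at most $2^b(2/Q)^r\le(4/Q)^r<0.01$.

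By averaging there is a fixed $G$ such that, with probability at least $0.99$ over the choices of the algorithm, every message leaves more than $r/2$ of the $j$-cells costly. By Lemma 3.4 and (3), the ratio is then $\Omega(\rho^j)$, where
$$\rho=\Big(1+\frac1{3M}\Big)\Big(1-\frac1{297M}\Big)^2>1.$$
Put $\delta=\log\rho/\log Q$. Since $Q^j>n/(6Q(b+1))$, the theorem follows. □

Together with Theorem 2.4 this gives:

COROLLARY 3.6. *An algorithm with a $b$-bit preprocessor can have bounded ratio on all matrices only if $b=\Omega(n)$. Let $k\ge2$ be fixed and $1\le b\le n$. On matrices with at most $n^k$ rows, ratio $n^{o(1)}$ is attainable if and only if $b=n^{1-o(1)}$.*

Taking the best of $2^b$ runs is a special case of a $b$-bit preprocessor. Hence we also have:

COROLLARY 3.7. *Let $0<\alpha<1$. Run any randomized priority insertion algorithm at most $2^{n^{1-\alpha}}$ times and keep the best result. On some matrix with $n$ columns, the ratio is $\Omega(n^{\alpha\delta})$ with probability at least $0.99$.*

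This applies, for example, to best-fit insertion with repeated random shuffling of the columns.

## 4. Sharper bounds for passive preprocessors.

If the algorithm is deterministic and the message does not affect the selection, an adversary can follow all $2^b$ runs at once. This gives exponent 1, apart from a logarithmic factor.

THEOREM 4.1. *There is a constant $c>0$ with the following property. Let $n\ge4$ be even and $b\ge0$. Every deterministic algorithm with a passive $b$-bit preprocessor has ratio at least $cn/((b+1)\log n)$ on some simple cubic graph with $n$ vertices.*

*Proof.* Put $m=3n/2$, $T=\lfloor n/20\rfloor$ and $g=4(b+1)$. We may assume $T\ge1000g$, since otherwise the bound is below 1 for small $c$.

Call a row *new*, *open* or *closed* if it has zero, one or two ones in the columns received. Call a vector *admissible* if it has exactly three ones, none in a closed row and at most one in an open row. An inadmissible vector stays inadmissible. In each of the first $T$ steps, hand over the first admissible vector in the order chosen by the algorithm. Let $\tau_w$ be the list of $X_w$ after these steps.

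The received columns and the closed rows form a forest. So there are between $T$ and $3T$ open rows. Complete each open row with a new leaf, obtaining a forest $F$ of maximum degree 3. It has an arrangement $\sigma$ in which every gap is crossed by $O(\log n)$ edges: delete a centroid of each tree and arrange the remaining subtrees recursively, side by side.

Let $\ell=\lfloor T/(2g)\rfloor$, so that $g\ell\ge T/3$. Cut $\sigma$ into intervals $I_1,\dots,I_g,J_1,\dots,J_g$, each containing at least $\ell$ leaves. In each interval mark $\ell$ leaves and number them from left to right.

Choose a permutation $\pi$ of $\{1,\dots,g\}$ and residues $\theta_1,\dots,\theta_g$ modulo $\ell$, uniformly and independently. Pair marked leaf $k$ of $I_i$ with marked leaf $k+\theta_i\pmod\ell$ of $J_{\pi(i)}$. Then complete the graph as follows.

(i) Make each pair the two nonadjacent vertices of its own copy of $K_4$ minus an edge.

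(ii) Make each unmarked leaf the subdividing vertex of its own copy of $K_4$ with one edge subdivided.

(iii) The graph is now cubic, with an even number of vertices not exceeding $16T\le n-4$. Add copies of $K_4$ and $K_{3,3}$ to reach $n$ vertices.

Assign the new rows to the added edges, and call the result $G$. Every column of $G$ that was not handed over is admissible after step $T$, and so was admissible at all earlier steps. Therefore, on input $G$, each $X_w$ holds the list $\tau_w$ after $T$ steps.

*Claim* 1. $optstore(G)=O(gn\log n)$.

Cut $J_{\pi(i)}$ into two parts and exchange them, so that its marked leaves occur in the order of their partners. Merge the result with $I_i$, preserving both orders and making partners adjacent. Place the $g$ merged lists side by side. Put the vertices added in (i) and (ii) next to their leaves, and the components added in (iii) at the end.

We have cut $\sigma$ into at most $3g$ pieces, so $O(g\log n)$ edges of $F$ join different pieces. Apart from these, a gap is crossed by $O(\log n)$ edges from each of at most two pieces, and by $O(1)$ added edges. This proves the claim.

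*Claim* 2. For some choice of $\pi$ and the $\theta_i$, every $X_w(G)$ has length $\Omega(n^2)$.

Fix $w$ and put $D=g\ell/1000$. Call two leaves *close* if their neighbours in $F$ are at distance at most $D$ in $\tau_w$. A leaf is close to at most $3(2D+1)\le g\ell/64$ leaves. Call an index $i$ *cheap* if at least half of the marked leaves of $I_i$ are close to their partners.

The partner of a given marked leaf of $I_i$ is uniform among $g\ell$ leaves. By Markov's inequality, at most $1/32$ of the values of $(\pi(i),\theta_i)$ make $i$ cheap. For $i\le g/2$, given the choices for smaller indices, this pair is uniform on at least half of its values. So the conditional probability that $i$ is cheap is at most $1/16$. The probability that $g/4$ or more of the first $g/2$ indices are cheap is then at most
$$2^{g/2}\,16^{-g/4}=2^{-g/2}<2^{-b}.$$

Hence for some choice every $w$ has more than $g/4$ indices that are not cheap, and thus at least $g\ell/8$ pairs that are not close. For each such pair, a path through its copy of $K_4$ minus an edge joins two columns at distance more than $D$ in $\tau_w$. These paths are edge-disjoint, and insertions never decrease distances. The length is therefore at least $Dg\ell/8=\Omega(n^2)$.

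The two claims prove the theorem. □

For odd $n$ we add a zero column. The adversary hands it over if it precedes all admissible vectors, and does not count that step. With Theorem 2.2 and Proposition 2.3 we obtain:

COROLLARY 4.2. *Fix $d\ge3$, and consider deterministic algorithms on $d$-sparse matrices with $n$ columns.*

(i) *The best ratio of a priority insertion algorithm is $\Theta(n/\log n)$.*

(ii) *For $1\le b\le n$, the best ratio with a passive $b$-bit preprocessor is $\Omega(n/(b\log n))$ and $O((n/b)\log n)$.*

*Remark.* For general preprocessors we have not determined the exponent of $n/b$. The constant $\delta$ of Theorem 3.1 is extremely small, and we made no attempt to optimize it. In particular, our results leave open whether randomization alone can give ratio $O(n^{1-\alpha})$ for some $\alpha>0$.

## REFERENCES

[1] S. ANGELOPOULOS AND A. BORODIN, *Randomized priority algorithms*, Theoret. Comput. Sci., 411 (2010), pp. 2542–2558.

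[2] B. AWERBUCH, *Complexity of network synchronization*, J. ACM, 32 (1985), pp. 804–823.

[3] K. S. BOOTH, *PQ-tree algorithms*, Ph.D. thesis, Univ. California, Berkeley, 1975.

[4] A. BORODIN, J. BOYAR, K. S. LARSEN AND D. PANKRATOV, *Advice complexity of priority algorithms*, arXiv:1806.06223, 2018.

[5] A. BORODIN, M. N. NIELSEN AND C. RACKOFF, *(Incremental) priority algorithms*, Algorithmica, 37 (2003), pp. 295–326.

[6] J. BOYAR, K. S. LARSEN AND D. PANKRATOV, *Advice complexity of adaptive priority algorithms*, arXiv:1910.00868, 2019.

[7] S. DAVIS AND R. IMPAGLIAZZO, *Models of greedy algorithms for graph problems*, Algorithmica, 54 (2009), pp. 269–317.

[8] D. ILCINKAS, N. NISSE AND D. SOGUET, *The cost of monotonicity in distributed graph searching*, Distrib. Comput., 22 (2009), pp. 117–127.

[9] M. IMASE AND B. M. WAXMAN, *Dynamic Steiner tree problem*, SIAM J. Discrete Math., 4 (1991), pp. 369–384.

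[10] A. JANFAZA AND M. QAEMPANAH, *Approximating static and offline dynamic minimum linear arrangement*, arXiv:2612.36378, 2026.

[11] D. R. KARGER, P. N. KLEIN AND R. E. TARJAN, *A randomized linear-time algorithm to find minimum spanning trees*, J. ACM, 42 (1995), pp. 321–328.

[12] J. W. MIKKELSEN, *Randomization can be as helpful as a glimpse of the future in online computation*, arXiv:1511.05886, 2015.

[13] I. NEWMAN, *Private vs. common random bits in communication complexity*, Inform. Process. Lett., 39 (1991), pp. 67–71.

[14] P. RAGHAVENDRA, D. STEURER AND M. TULSIANI, *Reductions between expansion problems*, in Proc. 27th IEEE Conference on Computational Complexity, 2012, pp. 64–73.

[15] M. VELDHORST, *Approximation of the consecutive ones matrix augmentation problem*, SIAM J. Comput., 14 (1985), pp. 709–729.
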